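# THE NODES BETWEEN STAGES: A SHARP THREE-HALVES GAP FROM CROSS-HESSIAN RANK FOR PROGRAMS OF ARITHMETIC AND EXPONENTIALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The rank $r$ of an objective's cross-Hessian counts the numbers through which one block of inputs locally reaches the rest. We ask whether a program for the objective can be rewritten so that only that many nodes pass between the blocks. For real programs built from $+,-,\times,\div$ and $\exp$, rewritten exactly with the same operations, the worst case is $\lfloor 3r/2\rfloor$ nodes. For every $r$ we give an explicit program that needs this many on every open set, however long the rewrite. For odd $r$ the lower bound also holds against rewrites that use complex numbers, and hence sines and cosines. Conversely, every program of the class has a rewrite of that width, valid almost everywhere. The gap depends on the operations allowed. Without exponentials it is at most one node. With logarithms, trigonometric functions and their inverses, and roots of polynomials all allowed, we prove that $r$ nodes suffice locally.

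## 1 INTRODUCTION

A program can depend on two numbers and be unable to pass fewer than three. Given linearly independent vectors $c,d$ in the plane, two linear equations determine the point $\zeta$ with $|\zeta-c|^2=|\zeta|^2+1$ and $|\zeta-d|^2=|\zeta|^2+4$. Treating the vectors as complex numbers, put $w=|\zeta|^2$ and $u+\mathrm iv=\zeta(\zeta-c)(\zeta-d)$. The objective $wy+uy^2+vy^3$ then reads $(c,d)$ only through a point of the surface

$$u^2+v^2=w(w+1)(w+4). \tag{1}$$

Its cross-Hessian has rank 2. Yet no two rational functions of $(c,d)$ determine the point by rational formulas.

Anonymous (2027) identifies the cross-Hessian rank with the least dimension of a local *interface* between two blocks, under analyticity and constant rank. That paper contrasts this reading with syntactic searches, which can return only nodes of the computation graph. In its worked examples the contrast concerns how the program happens to be written. Its control rollout carries 4 numbers and has rank 2, and a few edited lines make it carry 2. This leaves open whether the identification can be strengthened to say that *some* equivalent program has $r$ nodes between the blocks. If so, second derivatives would see nothing that a compiler with unlimited freedom to rewrite could not expose.

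For programs that use arithmetic alone, (1) is as bad as it gets. The primitive element theorem repairs any number of such defects with a single extra node (Luo & Tsitsiklis, 1993). Differentiable programs usually also contain exponentials, through tanh, sigmoids, softmax or Gaussian kernels. We show that exponentials can force the defects to be repaired one at a time, and we determine the total cost. Among programs of arithmetic and exponentials with cross-Hessian rank $r$, the narrowest exact rewrite has at most $\lfloor 3r/2\rfloor$ nodes between the blocks, and this value occurs for every $r$.

Section 2 states the results. Section 3 constructs the extremal program, and Section 4 explains the matching rewrite. Appendix A contains the proofs.

## 2 NODE WIDTH AND THE CROSS-HESSIAN

A *program* is a finite sequence of nodes. Each node is an input, a real constant, the sum, difference, product or quotient of two earlier nodes, or the exponential of an earlier node. A program *runs* at a point if it does not divide by zero there.

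Let $f(x,y)$ be computed by a program that runs on $U\times V$, where $U\subseteq\mathbb R^n$ and $V\subseteq\mathbb R^p$ are open and connected. Following Anonymous (2027), call $x$ the *context* and $y$ the *probe*. The *cross-Hessian rank* is

$$r=\max_{x,\;y_1,\dots,y_q}\ \operatorname{rank}\begin{bmatrix}D_xD_yf(x,y_1)\\ \vdots\\ D_xD_yf(x,y_q)\end{bmatrix}, \tag{2}$$

where the number of probes is unrestricted. By analyticity, the maximum is attained at every $x$ in a dense open set. Near each such $x$ the objective has an analytic interface of dimension $r$ (Anonymous, 2027, Theorem 2.4).

A *rewrite of width $k$* on a nonempty open set $O\subseteq U\times V$ consists of programs $g$, $\rho=(\rho_1,\dots,\rho_k)$ and $H$ that run and satisfy

$$f(x,y)=g(x)+H(\rho(x),y)\qquad\text{for all }(x,y)\in O. \tag{3}$$

We call $\rho$ the *encoder* and $H$ the *decoder*. Their length is unrestricted, and they need not resemble the original program. The *node width* of $f$ is the least width of a rewrite on any such $O$. By the chain rule it is at least $r$.

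**Theorem 2.1 (A gap that no rewrite closes).** *For every $r\ge1$, the program $f_r$ of Section 3 has a scalar probe, $O(r^2)$ nodes and cross-Hessian rank $r$. Every rewrite of $f_r$, on any nonempty open set, has width at least $\lfloor 3r/2\rfloor$. If $r$ is odd, this remains true when the rewrite may use complex constants and each $\rho_i$ may be complex-valued.*

Because it holds on every open set, the bound also covers real rewrites that make finitely many sign tests, such as those containing ReLU or maximum nodes. Shrinking the open set once per test gives each tested analytic function a constant sign, possibly zero, and leaves a program without tests.

The theorem applies in particular to the payoff differences $f(x,y_i)-f(x,y_*)$, which Anonymous (2027) uses as interface coordinates. They are programs, and $r$ of them determine the coupling locally. For $f_r$ with $r\ge2$, no program recovers the coupling from them.

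No other program of the class has a larger gap.

**Theorem 2.2 (Three halves always suffice).** *Let $f$ be computed by a program that runs on $U\times V$, and let $r$ be its cross-Hessian rank. Then $f$ has a rewrite of width at most $\lfloor 3r/2\rfloor$ that is valid outside the zero set of a nonzero analytic function on $U\times V$.*

The bound does not depend on $n$, on $p$, or on the number and nesting of the exponentials. Together, the two theorems show that the largest node width at rank $r$ is exactly $\lfloor 3r/2\rfloor$.

Our last result gives a set of operations for which the gap disappears. An *elementary program* may also contain $\log$, $\tan$ and $\arctan$ nodes, and *root nodes*. A root node evaluates a local analytic branch of a simple real root of a monic polynomial whose coefficients are earlier nodes. Locally, this class includes sines, cosines and square roots.

**Theorem 2.3 (No gap for elementary programs).** *Let $f$ be computed by an elementary program whose nodes are analytic on $U\times V$, and let $r$ be its cross-Hessian rank. Then (3) holds on some nonempty open set with $k=r$ and with elementary programs $g,\rho,H$.*

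This does not follow from the inverse function theorem, since inverses of elementary maps need not be elementary. The encoder has to be chosen so that decoding never requires such an inverse.

## 3 A PROGRAM THAT NO REWRITE NARROWS

Write $r=2m+\varepsilon$ with $\varepsilon\in\{0,1\}$. The context contains two plane vectors $c_j,d_j$ for each stage $j=1,\dots,m$, with $\det(c_j,d_j)>0$.

- If $\varepsilon=0$, put $\theta=1$ and let $s_0$ be the empty tuple.
- If $\varepsilon=1$, let $\theta>0$ be one more context input and put $s_0=(\theta)$.

Thus $n=4m+\varepsilon$. Define a product and a norm on pairs by

$$(\alpha,\beta)(\alpha',\beta')=(\alpha\alpha'-\theta\beta\beta',\ \alpha\beta'+\alpha'\beta),\qquad N(\alpha,\beta)=\alpha^2+\theta\beta^2 .$$

The norm is multiplicative. Stage $j$ first forms a parameter from all earlier outputs:

$$A_j=\{e^{-j}a:\ a\text{ is a coordinate of }s_0,\dots,s_{j-1}\},\qquad T_j=\sum_{a\in A_j}\exp(a),\qquad b_j=\frac{T_j^2+4\theta}{T_j^2+\theta}. \tag{4}$$

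It then solves for the pair $\zeta_j$ in

$$N(\zeta_j-c_j)=N(\zeta_j)+1,\qquad N(\zeta_j-d_j)=N(\zeta_j)+b_j. \tag{5}$$

The quadratic terms cancel, so (5) is a nonsingular $2\times2$ linear system. The stage outputs $s_j=(w_j,u_j,v_j)$, where $w_j=N(\zeta_j)$ and $(u_j,v_j)=\zeta_j(\zeta_j-c_j)(\zeta_j-d_j)$. Hence

$$N(u_j,v_j)=w_j(w_j+1)(w_j+b_j). \tag{6}$$

List the $3m+\varepsilon=\lfloor3r/2\rfloor$ coordinates of $s_0,\dots,s_m$ as $\phi=(\phi_\nu)$, and set

$$f_r(x,y)=\sum_{\nu=1}^{3m+\varepsilon}\phi_\nu(x)\,y^\nu,\qquad y\in\mathbb R. \tag{7}$$

The program passes three numbers per stage, and by (6) only two of them count toward the rank. For $r=2$ it is the example of Section 1.

The proof charges a rewrite one extra node per stage. Suppose the decoder can write $w_j$ as the norm of a pair. That pair carries information beyond $\phi$, which raises the rank of the encoder. Suppose instead that it cannot. Then the decoder must exploit an algebraic relation among the numbers it holds, and each such relation makes one transmitted number redundant. The work lies in showing that the charges add up across stages.

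The coupling (4) is what makes them add. With constant $b_j$, one could send all the $w_j,u_j$ and one generic linear combination of the $v_j$, for a width of $r+1$. Letting $T_j$ depend only on the preceding stage is also insufficient. One could then send every $\lceil\sqrt m\rceil$-th parameter and decode the resulting segments in parallel, with one linear combination per round, for a width of $r+O(\sqrt r)$. In (4), every stage reads every earlier stage through exponentials of its own.

## 4 REWRITING AN ARBITRARY PROGRAM

To prove Theorem 2.2, we reveal a program's exponentials one at a time. After each, we collect the available functions that depend on $x$ only through the interface. Some of the new ones are exponentials of old ones, which a decoder can compute unaided. We call the number of remaining new algebraically independent functions the *jump* at that step. A theorem of Ax (1971) shows that the jumps total exactly $r$.

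A jump of size $\mu$ can be sent with $\mu+1$ nodes, namely a transcendence basis and a primitive element. This is within the budget $3\mu/2$ unless $\mu=1$. We show that a jump of size one amounts to a point on a conic, and that the conic can be written without any exponential introduced after the previous jump. The two jumps can therefore share a primitive element.

With root nodes available, no primitive element has to be sent. This gives Theorem 2.3.

## 5 RELATED WORK: BASELINES AND POSITIONING

The nearest model is one-way communication with real messages. Rank conditions on mixed derivatives go back to Leontief (1947) and Abelson (1980). Anonymous (2027) gives the form with an additive offset and poses the contrast with node-based searches that motivates this paper. For polynomial objectives with rational decoding, Luo & Tsitsiklis (1993) determine the one-way cost to within one message by a transcendence degree. Grigoriev (2008) and Blanc et al. (2026) develop mixed-Hessian lower bounds for algebraic protocols. Theorem 2.1 concerns the cost above that rank. We have not found an earlier unbounded excess in a one-way model that allows division, or an earlier upper bound in terms of rank for programs with exponentials.

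Our transcendence tool is the theorem of Ax (1971). The difference between transcendence degree and the number of independent exponentials is the standard predimension of exponential algebra. Kirby (2010, Theorem 1.3) shows that its minimum is the dimension defined by derivations, and the count in Lemma A.5 is a version of that fact. Stepwise analysis of elementary and exponential extensions appears in Risch (1979) and Kirby (2013). Node width asks for a further quantity, the number of generators from which everything else is explicitly computable.

Equation (6) defines a Châtelet surface, and (5) parametrizes a descent variety of the kind studied by Colliot-Thélène et al. (1987). Their use of an unramified quaternion class underlies Lemma A.3. The surface (1) has two real components, an obstruction to rationality due to Comessatti (1912). We also use the incompressibility theorem of Karpenko & Merkurjev (2008), which Lemma A.4 carries over to maps containing exponentials. The need for dense dependence between stages parallels depth robustness (Erdős et al., 1975).

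## 6 LIMITATIONS AND SCOPE

The lower bound concerns exact rewrites with specified operations. A square root, or a logarithm used to compute one, recovers $v_j$ locally from (6) and gives $f_r$ width $r$. An approximate or tabulated decoder can do the same. Our results are therefore consistent with the theorems and the staged solver of Anonymous (2027), where the decoder need not be a program.

The upper bounds count nodes between the blocks and do not bound the length of the rewrite. Theorem 2.2 omits a null set, and Theorem 2.3 is local. We do not determine the worst case for programs that have logarithms but no general root nodes.

## 7 CONCLUSION

For programs of arithmetic and exponentials, the cross-Hessian can report an interface that no exact rewrite with those operations realizes in nodes. The narrowest rewrite lies between $r$ and $\lfloor3r/2\rfloor$, and the upper value is attained at every rank. For elementary programs with root nodes, the rank is realized locally.

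## AI USE STATEMENT

An AI system produced the results and the text. The proofs have not been machine-checked.

## A PROOFS FOR NODE WIDTH AND THE CROSS-HESSIAN

### A.1 Towers and Two Cited Theorems

**Theorem A.1 (Ax, 1971, Theorem 3).** *Let $\mathcal D$ be a set of derivations of a field of characteristic zero, with common constants $C$. Let $F\supseteq C$ be a subfield containing $a_1,\dots,a_I$ and nonzero $t_1,\dots,t_I$ with $Dt_i=t_iDa_i$ for all $D\in\mathcal D$. If the $a_i$ span a $\mathbb Q$-space of dimension $d$ modulo $C$, then*

$$\operatorname{trdeg}_CF\ \ge\ d+\operatorname{rank}(Dz)_{D\in\mathcal D,\,z\in F}.$$

The usual statement has $F=C(a,t)$. The form above follows because an element that raises the rank is transcendental over the field generated so far.

**Theorem A.2 (Karpenko & Merkurjev, 2008, Theorem 2.1, for conics).** *Let $X$ be a product of smooth projective conics over a field $F$, whose classes in the Brauer group $\operatorname{Br}(F)$ are linearly independent over $\mathbb Z/2$. Then every rational map $X\dashrightarrow X$ over $F$ is dominant.*

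Their theorem gives the canonical dimension of $X$, which is the least dimension of the image of such a map. It equals the minimum of $\sum(\operatorname{ind}\gamma_i-1)$ over bases $(\gamma_i)$ of the group the classes generate. Here that minimum is the number of conics.

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\mathcal M$ be the fraction field of the $\mathbb F$-valued analytic functions on a connected open set. Transcendence degrees are over $\mathbb F$ unless indicated. For $Z\subseteq\mathcal M$, let $\operatorname{rk}Z$ be the rank over $\mathcal M$ of the gradients of its elements. Field operations, algebraic extensions and exponentials do not increase this rank.

A *tower* over a field $F_0$, with $\mathbb F\subseteq F_0\subseteq\mathcal M$, is given by

$$\Lambda_0=\mathbb F,\qquad \Lambda_i=\Lambda_{i-1}+\mathbb Qa_i,\qquad F_i=F_0(e^a:a\in\Lambda_i),$$

where $a_i\in F_{i-1}\setminus\Lambda_{i-1}$ is analytic. Note that $\Lambda_i\subseteq F_{i-1}$. To *append* an analytic element of the current field means to use it as the next $a_i$, or to do nothing if it already lies in the current $\Lambda$. If a program's inputs lie in $F_0$, appending the arguments of its exponentials in order gives a tower containing all its nodes.

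Step $i$ is *free* if $e^{a_i}$ is transcendental over $F_{i-1}$. Otherwise $F_i$ is algebraic over $F_{i-1}$. If steps $h+1,\dots,i$ are free, each finite subset of $F_i$ lies in a rational function field $F_h(e^{a_{h+1}/M},\dots,e^{a_i/M})$ for some integer $M\ge1$. Theorem A.1 gives

$$\operatorname{trdeg}F_i\ \ge\ i+\operatorname{rk}F_0. \tag{8}$$

In particular, every step of a tower over $\mathbb F(x)$ or $\mathbb F(x,y)$ is free.

### A.2 Proof of the Lower Bound

Take $\mathbb F=\mathbb R$ if $\varepsilon=0$ and $\mathbb F=\mathbb C$ if $\varepsilon=1$. In either case $-\theta$ is not a square in $\mathbb F(x)$, and hence is not a square in any tower over $\mathbb F(x)$.

A *norm* in a field $E\ni\theta$ is a nonzero element $N(z)$ with $z\in E^2$. The norms form a multiplicative group containing the nonzero squares. Suppose that $\theta$ is a unit for a valuation of $E$ and that $-\theta$ is not a square in the residue field. Then leading terms cannot cancel, so

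$$\operatorname{ord}(\alpha^2+\theta\beta^2)=2\min(\operatorname{ord}\alpha,\operatorname{ord}\beta). \tag{9}$$

The first lemma shows that a decoder which reaches the surface (6) without using an algebraic relation can write $\pm w_j$ as a norm.

**Lemma A.3 (Norms over rational function fields).** *Let $L$ have characteristic zero, let $\theta\in L$ with $-\theta$ not a square, and let $E=L(t_1,\dots,t_q)$ be a rational function field. Let $T,w\in E$, put $b=(T^2+4\theta)/(T^2+\theta)$, and suppose $w(w+1)(w+b)$ is a norm in $E$.*

1. *There is $c\in L^\times$ such that $w/c$ is a norm in $E$.*
2. *If $T\in L[t_1,t_1^{-1}]$ has a term of positive degree, then $w$ or $-w$ is a norm in $E$.*

*Proof.* Let $P\in L[t_1,\dots,t_q]$ be irreducible. If $P$ factors over $L(\sqrt{-\theta})$, it is a constant times the product of two conjugate polynomials. It is then a constant times a norm.

Otherwise $-\theta$ is not a square in the residue field at $P$, and (9) applies to $\operatorname{ord}_P$. Thus $b=N(T,2)/N(T,1)$ has order zero. The order of $w(w+1)(w+b)$ is even. It equals $\operatorname{ord}_Pw$ when that is positive, and $3\operatorname{ord}_Pw$ when that is negative. Hence $\operatorname{ord}_Pw$ is even. Factoring $w$ into irreducibles proves part 1.

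For part 2, order the monomials lexicographically. Define the leading term of a fraction as the quotient of the leading terms, and let $\operatorname{lc}$ denote its coefficient. The map $\operatorname{lc}$ is multiplicative. It takes norms in $E$ to norms in $L$, because $-\theta$ is not a square. So $\operatorname{lc}(w)/c$ is a norm.

Call an element *small* if its leading monomial is less than $1$. By hypothesis, $b-1=3\theta/(T^2+\theta)$ is small. If $w+1$ is small, then $\operatorname{lc}(w)=-1$, so $-c$ and $-w$ are norms. If $w+1$ is not small, then $w+1$ and $w+b$ have the same leading term. In that case $\operatorname{lc}(w)\operatorname{lc}(w+1)^2$ is a norm, and so are $c$ and $w$. □

The second lemma shows that each such norm costs one unit of rank.

**Lemma A.4 (Each norm raises the rank).** *Let $K$ be the last field of a tower over $\mathbb F(x)$ that begins by appending the elements of $A_1,\dots,A_m$. Let $J\subseteq\{1,\dots,m\}$, and let $z_j\in K^2$ satisfy $N(z_j)=w_j$ for $j\in J$. Then*

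$$\operatorname{rk}\big(\phi,(z_j)_{j\in J}\big)\ \ge\ r+|J|.$$

*Proof.* Write $K_i$ for the fields of the tower. Let $K_*$ and $\Lambda_*$ be the field and space reached after appending $A_1,\dots,A_m$. All the $s_j$ and $\zeta_j$ have coordinates in $K_*$.

*Step 1: removing the later exponentials.* Suppose the $z_j$ lie in $K_i^2$, where $K_{i-1}\supseteq K_*$. Their coordinates lie in $K_{i-1}(t)$ for some $t=e^{a_i/M}$, which is transcendental over $K_{i-1}$. Let $\mathcal O$ be the ring of rational functions of $t$ without a pole at $t=0$. Since $w_j\in K_{i-1}^\times$, equation (9) gives $z_j\in\mathcal O^2$.

The field $K_{i-1}$ is closed under each partial derivative $\partial$. For $c\in K_{i-1}$ we have

$$\partial(ct^d)=\big(\partial c+\tfrac dM\,c\,\partial a_i\big)t^d.$$

Hence $\partial$ preserves $\mathcal O$ and commutes with evaluation at $t=0$. Evaluation fixes $\phi$, preserves the equations $N(z_j)=w_j$, and sends vanishing Jacobian minors to vanishing minors. It therefore cannot increase the rank in the statement. Repeating this step, we may assume that $z_j\in K_*^2$.

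*Step 2: a product of conics.* Put $L=\mathbb F(\theta)(e^a:a\in\Lambda_*)$ and $F=L(w_1,\dots,w_m)$. Each $b_j$ lies in $L$. Since all steps are free, $\operatorname{trdeg}_LK_*=4m$.

The $3m$ pairs

$$\zeta_j,\qquad \zeta_j-c_j,\qquad (u_j,v_j) \tag{10}$$

lie on the smooth conics over $F$ given by

$$N(z)=w_j,\qquad N(z)=w_j+1,\qquad N(z)=w_j(w_j+1)(w_j+b_j).$$

They generate $K_*$ over $F$. Indeed, the first two give $c_j$, and dividing the third by the first two gives $\zeta_j-d_j$.

Each $w_j$ and each pair contributes at most one to the transcendence degree, and the total is $4m$. Hence the $w_j$ are algebraically independent over $L$, and $K_*=F(X)$, where $X$ is the product of the $3m$ conics.

The conic $N(z)=c$ has the quaternion class $(-\theta,c)$. This class is multiplicative in $c$ and vanishes exactly when $c$ is a norm. Since $b_j>1$, the $3m$ linear polynomials $w_j,w_j+1,w_j+b_j$ over $L$ are distinct. Any nonempty product of the right-hand sides above has odd order at one of them. The residue field there is a rational function field over $L$, so by (9) the product is not a norm. The $3m$ classes are therefore independent.

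*Step 3: counting.* In (10), replace $\zeta_j$ by $z_j$ for each $j\in J$, keeping all the other pairs. The result is an $F(X)$-point of $X$, that is, a rational self-map of $X$. It is dominant by Theorem A.2. So $K_*$ is algebraic over the field generated by $F$ and the new list of pairs, and that field has rank $n=r+2m$.

The gradients of $F$ and of the $(u_j,v_j)$ lie in the span of the gradients of $\phi$. Apart from the $z_j$, there remain $2m-|J|$ pairs. Each lies on a conic over $F$ and adds at most one to the rank. Subtracting $2m-|J|$ from $r+2m$ proves the lemma. □

*Proof of Theorem 2.1.* Stage $j$ uses $O(j)$ nodes, which gives the size bound. The cross-Hessian rows are $\sum_\nu\nu y^{\nu-1}\nabla\phi_\nu$, so the cross-Hessian rank is $\operatorname{rk}\phi$. By (6), each stage adds at most two to this rank. Lemma A.4 with $J=\varnothing$ gives the reverse inequality, so $\operatorname{rk}\phi=r$.

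Consider a rewrite of width $k$ with constants in $\mathbb F$. Restrict it to an open box $U'\times V'$ and work in the field $\mathcal M$ of $U'$. Evaluate $H(\rho,y)$ at $3m+\varepsilon+1$ distinct points of $V'$ and interpolate. The offset affects only the constant coefficient, so this gives a program that computes $\phi$ from $\rho$. We now call this program the decoder.

*Step 1: ordering the exponentials.* Build a tower $(G_i,\Lambda_i)$ over $G_0=\mathbb F(\rho)$ in phases $j=0,\dots,m$, with $A_0=\varnothing$. In phase $j$:

1. Append the elements of $A_j$.
2. While some coordinate of $s_j$ is outside the current field, append the next argument of an exponential in the decoder.

Call the steps created by the second instruction *decoder steps*. Each phase terminates because the decoder computes $\phi$. After phase $j$ the field contains $s_0,\dots,s_j$, so the next phase is well defined.

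*Step 2: each phase has a new exponential.* We claim that if $A_j\ne\varnothing$, the first instruction of phase $j$ creates at least one step. Let $\Lambda$ be the space at the start of the phase. Let $G^-$ be the field just before the most recent decoder step, or $\mathbb F$ if there has been none. Then

$$\Lambda\subseteq G^-+\operatorname{span}_{\mathbb Q}(A_0\cup\dots\cup A_{j-1}). \tag{11}$$

Some coordinate of $s_0,\dots,s_{j-1}$ lies outside $G^-$. If there has been a decoder step, this is why it was taken. If there has been none, it holds because the coordinates are not all constant.

In the real vector space $\mathcal M/G^-$, let $\Gamma_0\neq0$ be the $\mathbb Q$-span of the images of these coordinates. Put

$$\Gamma=\Gamma_0+e^{-1}\Gamma_0+\dots+e^{-(j-1)}\Gamma_0 .$$

If $A_j\subseteq\Lambda$, then (11) gives $e^{-j}\Gamma_0\subseteq\Gamma$. Multiplication by $e^{-1}$ then preserves the nonzero finite-dimensional $\mathbb Q$-space $\Gamma$. By Cayley–Hamilton, $e^{-1}$ is algebraic, contradicting the transcendence of $e$. This proves the claim.

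*Step 3: charging the stages.* Let $G=G_I$ be the final field. Let $J$ be the set of $j\ge1$ for which $w_j$ is a norm in $G$, and put

$$\Delta=(k-\operatorname{trdeg}G_0)+\#\{\text{steps that are not free}\}.$$

Observe that $j\in J$ as soon as one of $\pm w_j$ is a norm in $G$. Over $\mathbb C$ this holds because $-1$ is a square. Over $\mathbb R$ it holds because $w_j\ge0$, so $-w_j$ cannot be a norm.

Suppose that $A_j\neq\varnothing$ and that every step of phase $j$ is free. Let $i$ be the last step created by its first instruction, and put $L=G_{i-1}$. Then $\theta\in L$. Also, $-\theta$ is not a square in $L$, because $G$ lies in a tower over $\mathbb F(x)$. For a suitable $M$, both $T_j$ and $s_j$ lie in a rational function field $L(t_1,\dots,t_q)\subseteq G$ with $t_1=e^{a_i/M}$.

Since $A_j\subseteq\Lambda_i$, each summand of $T_j$ is an integer power of $t_1$ times an element of $L$, once $M$ is sufficiently divisible. These coefficients are positive functions, because all elements of $A_j$, including $a_i$, are real. So they cannot cancel. One summand is $t_1^M$, and hence $T_j$ has a term of positive degree. Equation (6) and Lemma A.3(2) now give $j\in J$.

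The only stage with $A_j=\varnothing$ is $j=1$ when $\varepsilon=0$, in which case phase 0 has no steps. Suppose that $\operatorname{trdeg}G_0=k$ and that every step of phase 1 is free. Then $s_1$ lies in a rational function field over $\mathbb R$ contained in $G$. By Lemma A.3(1) with $L=\mathbb R$, one of $\pm w_1$ is a norm, so $1\in J$.

Thus every $j\notin J$ is charged either to a non-free step in its own phase or, in this last case only, to $k-\operatorname{trdeg}G_0$. The charges are distinct, so

$$\Delta\ \ge\ m-|J|. \tag{12}$$

*Step 4: conclusion.* By definition, $\operatorname{trdeg}G=k+I-\Delta$. Inequality (8) therefore gives $k\ge\Delta+\operatorname{rk}\rho$.

Form a tower over $\mathbb F(x)$ by appending $A_1,\dots,A_m$, then the arguments of the encoder's exponentials, and then those of the decoder. It contains $G$, so Lemma A.4 gives $\operatorname{rk}\rho=\operatorname{rk}G\ge r+|J|$. With (12),

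$$k\ \ge\ (m-|J|)+(r+|J|)\ =\ r+m\ =\ \lfloor3r/2\rfloor.\qquad\square$$

### A.3 Proof of the Upper Bound

Now $\mathbb F=\mathbb R$, and $\mathcal M$ is the field of $U\times V$. An element is *computed from* $Z\subseteq\mathcal M$ if it is the output of a program with inputs in $Z$ that divides only by nonzero elements of $\mathcal M$ and exponentiates only analytic functions. A finite computation of this kind, starting from $x,y$, runs correctly outside the zero set of a nonzero analytic function.

We use a standard property of regular extensions in characteristic zero:

**(R)** If $F$ is algebraically closed in $L$, and $F'/F$ is algebraic or is generated by indeterminates over $L$, then $F'$ and $L$ are linearly disjoint over $F$, and $F'$ is algebraically closed in $F'L$.

Fix $y_*\in V$ and put $\psi(x,y)=f(x,y)-f(x,y_*)$. Since $V$ is connected, at each $x$ a vector annihilates $\nabla_x\psi(x,y)$ for all $y$ exactly when it annihilates every cross-Hessian row. So there are probes $y_1,\dots,y_r$ for which the functions $\psi_\nu=\psi(\cdot,y_\nu)$ have rank $r$, and $\nabla_x\psi$ lies in the $\mathcal M$-span of their gradients.

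Let $\mathcal D$ consist of the $\mathcal M$-linear combinations of partial derivatives that annihilate $\psi_1,\dots,\psi_r$ and the coordinates of $y$. This space has dimension $n-r$. Let $B$ be its field of constants. Then $\psi\in B$, the field $B$ is algebraically closed in $\mathcal M$, and $e^a\in B$ for every analytic $a\in B$.

Consider a tower $(K_i,\Lambda_i)$ over $\mathbb R(x)$ or $\mathbb R(x,y)$. Whenever $\Lambda_i\cap B\ne\Lambda_{i-1}\cap B$, choose $a_i\in B$. This choice does not change the fields. Define

$$B_i=B\cap K_i,\qquad \lambda_i=\dim_{\mathbb Q}\big((\Lambda_i\cap B)/\mathbb R\big),\qquad \delta_i=\operatorname{trdeg}B_i-\lambda_i,$$

and

$$B_0^-=\mathbb R,\qquad B_i^-=\begin{cases}B_{i-1}(e^{qa_i}:q\in\mathbb Q)&\text{if }a_i\in B,\\ B_{i-1}&\text{otherwise.}\end{cases}$$

Put $B_{-1}=\mathbb R$ and $\delta_{-1}=0$. If $a_i\in B$ then $a_i\in B_{i-1}$, so every element of $B_i^-$ is computed from $B_{i-1}$. The *jump* at step $i$ is

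$$\mu_i=\operatorname{trdeg}(B_i/B_i^-)=\delta_i-\delta_{i-1}.$$

By (R), $B_i^-$ is algebraically closed in $K_i$. Hence $\mu_i=0$ implies $B_i=B_i^-$.

**Lemma A.5 (The jumps total $r$).** *There is a tower $K_0,\dots,K_I$ over $\mathbb R(x)$ with $\delta_I=r$ such that $\psi$ is computed from $y$ and a finite subset of $B_I$.*

*Proof.* For a tower of either kind, apply Theorem A.1 to $\mathcal D$ and the compositum $BK_i$. It gives

$$\operatorname{trdeg}(K_i/B_i)\ \ge\ \operatorname{trdeg}_B(BK_i)\ \ge\ (i-\lambda_i)+(n-r).$$

All steps are free, so

$$\delta_i\le r\ \text{ over }\mathbb R(x),\qquad \delta_i\le r+p\ \text{ over }\mathbb R(x,y). \tag{13}$$

Choose a tower over $\mathbb R(x)$ whose last field $K_I$ contains $\psi_1,\dots,\psi_r$. Theorem A.1, applied to $B_I$ and the partial derivatives, gives $\operatorname{trdeg}B_I\ge\lambda_I+r$. Thus $\delta_I=r$.

The fields $K_i(y)$ form a tower over $\mathbb R(x,y)$. Extend it until it contains $\psi$. The field $B_I(y)$ has transcendence degree $r+p+\lambda_I$, the largest that (13) permits for $B\cap K_I(y)$. By (R) it is algebraically closed in $K_I(y)$. Hence $B\cap K_I(y)=B_I(y)$, and by (13) all later jumps vanish. So $\psi$ is computed from $B_I(y)$. □

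The next lemma handles jumps of size one.

**Lemma A.6 (Descent of a single jump).** *Let $F\subseteq L$ have characteristic zero, and let $\sigma,\tau$ be finite tuples of independent indeterminates over $L$. Let $F(\sigma)\subseteq E\subseteq L(\sigma,\tau)$, where $E$ is finitely generated of transcendence degree one over $F(\sigma)$. Suppose every element of $L$ that is algebraic over $E$ lies in $F$. Then $E=F(\sigma,\xi,\eta)$, where $F(\xi,\eta)$ is the function field of a conic over $F$.*

*Proof.* We may assume that $L$ is finitely generated over $F$. Since $F$ is algebraically closed in $L$, we have $L=F(Y)$ with $Y$ smooth, projective and geometrically integral. By (R), $E$ is the function field of a smooth, projective, geometrically integral curve $C$ over $F(\sigma)$. The inclusion of $E$ defines a dominant rational map

$$(Y\times\mathbb A^{|\tau|})_{F(\sigma)}\dashrightarrow C.$$

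*The genus is zero.* Suppose it is positive. Let $\Omega\supseteq\bar F$ be an algebraic closure of $F(\sigma)$, and embed $C_\Omega$ in its Jacobian. Rational maps from affine space to an abelian variety are constant, so the map above factors through $Y_\Omega$. Up to translation, it is therefore the Albanese map $Y_{\bar F}\to\mathcal A$, extended to $\Omega$, followed by a homomorphism $\mathcal A_\Omega\to\operatorname{Jac}(C_\Omega)$.

Let $\mathcal A'$ be the identity component of the kernel of this homomorphism. It is defined over $\bar F$, because its torsion points are dense in it and are $\bar F$-points of $\mathcal A$. (This is Chow's rigidity theorem.) The induced map from $(\mathcal A/\mathcal A')_\Omega$ to the Jacobian is finite. Hence the image of $Y_{\bar F}$ in $\mathcal A/\mathcal A'$ is a curve over $\bar F$ whose function field is algebraic over $\Omega E$, and so over $E$.

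Thus some $\vartheta\in\bar FL$ is transcendental over $F$ and algebraic over $E$. Every automorphism of $\bar FL$ over $L$ extends to one that fixes $\sigma,\tau$, and hence fixes $E$. So all conjugates of $\vartheta$ over $L$ are algebraic over $E$, as are the coefficients of its minimal polynomial over $L$. By hypothesis those coefficients lie in $F$. This contradicts the transcendence of $\vartheta$.

*The conic is defined over $F$.* The curve $C$ is now a conic, with a class $\gamma\in\operatorname{Br}(F(\sigma))$. It has a point over $L(\sigma,\tau)$. Brauer groups inject under purely transcendental extensions, so $\gamma$ vanishes over $L(\sigma)$.

We use Faddeev's theorem (Gille & Szamuely, 2006, Section 6.4). For a field $F'$ of characteristic zero, a class in $\operatorname{Br}(F'(t))$ comes from $\operatorname{Br}(F')$ exactly when its residue at every monic irreducible $P\in F'[t]$ is trivial. For a class of order two, that residue is a square class of $F'[t]/(P)$.

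Let $t$ be the last variable of $\sigma$, and obtain $F',L'$ from $F,L$ by adjoining the other variables of $\sigma$. By (R), each $P$ stays irreducible over $L'$, and $F'[t]/(P)$ is algebraically closed in $L'[t]/(P)$. The residues of $\gamma$ become trivial over $L'$, so they were already trivial. Hence $\gamma$ comes from a class in $\operatorname{Br}(F')$, and that class vanishes over $L'$.

Repeating this for each variable shows that $\gamma$ comes from a class $\gamma_0\in\operatorname{Br}(F)$. Purely transcendental extensions preserve the index, so $\gamma_0$ is the class of a conic $C_0$ over $F$. Conics with the same class are isomorphic. Therefore $C\cong(C_0)_{F(\sigma)}$. □

*Proof of Theorem 2.2.* Use the tower of Lemma A.5. We prove by induction on $i\ge-1$ that every finite $\Phi\subseteq B_i$ is computed from at most $\lfloor3\delta_i/2\rfloor$ elements of $B_i$. The case $i=-1$ is trivial.

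*Case $\mu_i=0$.* Then $\Phi\subseteq B_i^-$ is computed from a finite subset of $B_{i-1}$, and the induction hypothesis applies.

*Case $\mu_i\ge2$.* By the primitive element theorem, $B_i^-(\Phi)$ is generated over $B_i^-$ by at most $\mu_i+1$ elements. So $\Phi$ is computed from these and a finite subset of $B_{i-1}$. Since $\mu_i+1\le3\mu_i/2$, the total is at most

$$\lfloor3\delta_{i-1}/2\rfloor+\mu_i+1\ \le\ \lfloor3\delta_i/2\rfloor .$$

*Case $\mu_i=1$, with no earlier positive jump.* Then $B_i^-=\mathbb R$. The field $\mathbb R(\Phi)$ has transcendence degree at most one and lies in a rational function field over $\mathbb R$. By the generalized Lüroth theorem (see Ollivier & Sadik, 2022), such a field has a single generator.

*Case $\mu_i=1$, with the previous positive jump at step $h$.* Among the $e^{a_l}$ with $h<l\le i$, let $\sigma$ list those with $a_l\in B$ and let $\tau$ list the others. The intervening jumps vanish, so $B_i^-$ is generated over $B_h$ by the rational powers of $\sigma$. Each of its elements is computed from $B_h$.

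Enlarge $\Phi$ to contain an element transcendental over $B_i^-$. Replace $\sigma,\tau$ by suitable roots so that $\Phi\subseteq K_h(\sigma,\tau)$. Then Lemma A.6 applies with

$$F=B_h,\qquad L=K_h,\qquad E=B_h(\sigma,\Phi),$$

because an element of $K_h$ that is algebraic over $E$ lies in $B\cap K_h=B_h$. Hence $\Phi$ is computed from a finite set $\Psi\subseteq B_h$ and two elements $\xi,\eta\in B_i$ with $\operatorname{trdeg}(B_h(\xi,\eta)/B_h)=1$.

The field $B_h^-(\Psi,\xi,\eta)$ has transcendence degree at most $\mu_h+1$ over $B_h^-$. It is therefore generated over $B_h^-$ by at most $\mu_h+2$ elements. So $\Phi$ is computed from these and a finite subset of $B_{h-1}$. Since $\delta_i-\delta_{h-1}=\mu_h+1\ge2$, the total is at most

$$\lfloor3\delta_{h-1}/2\rfloor+\mu_h+2\ \le\ \lfloor3\delta_i/2\rfloor .$$

This completes the induction. By Lemma A.5, $\psi$ is computed from $y$ and at most $\lfloor3r/2\rfloor$ elements of $B_I$. These elements lie in $K_I$, so they are computed from $x$. Take them as $\rho$, and take $g(x)=f(x,y_*)$. □

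### A.4 Proof for Elementary Programs

*Proof of Theorem 2.3.* Define $\psi,\psi_\nu,\mathcal D$ and $B$ as in Section A.3. We repeat the count of Lemma A.5 with larger towers.

*The towers.* Let $K_0$ be the algebraic closure in $\mathcal M$ of $\mathbb R(x)$ or $\mathbb R(x,y)$. Let $K_i$ be the algebraic closure in $\mathcal M$ of $K_{i-1}(a_i,E_i(a_i))$, where $E_i\in\{\exp,\tan\}$ and exactly one of $a_i,E_i(a_i)$ lies in $K_{i-1}$. Each step raises the transcendence degree by one. The nodes of any elementary program lie in such a tower.

Put $\alpha_i=a_i$ at exponential steps and $\alpha_i=2\mathrm ia_i$ at tangent steps. Then $\alpha_i$ and $e^{\alpha_i}$ lie in $K_i(\mathrm i)$. The $\alpha_i$ are $\mathbb Q$-independent modulo $\mathbb C$. Indeed, the real or imaginary part of a relation would be a relation among steps of one type. At its largest index $i$, it would make both $a_i$ and $E_i(a_i)$ algebraic over $K_{i-1}$.

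Let $B_i=B\cap K_i$. Let $\lambda_i$ be the dimension of the space of rational combinations of $\alpha_1,\dots,\alpha_i$ that lie in $B(\mathrm i)$, and put $\delta_i=\operatorname{trdeg}B_i-\lambda_i$. Theorem A.1, applied in $\mathcal M(\mathrm i)$, gives (13) as before. It also gives $\delta_I=r$ for a tower over $\mathbb R(x)$ that contains $\psi_1,\dots,\psi_r$.

*The steps a decoder can perform.* Suppose $\lambda_i>\lambda_{i-1}$. Taking real or imaginary parts gives an element $a'\in B$ that is an integer combination of the $a_l$ with $l\le i$ and $E_l=E_i$, with a nonzero coefficient on $a_i$. Both $a'$ and $E_i(a')$ lie in $B_i$. By the addition law for $E_i$, exactly one of them lies in $K_{i-1}$, and hence in $B_{i-1}$. The other is transcendental over $K_{i-1}$. Locally, it is obtained from the first by one $\exp$, $\log$, $\tan$ or $\arctan$ node and the addition of a constant.

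In this case put $B_i^-=B_{i-1}(a',E_i(a'))$. Otherwise put $B_i^-=B_{i-1}$, and let $B_0^-=\mathbb R$. Again $\operatorname{trdeg}(B_i/B_i^-)=\delta_i-\delta_{i-1}$.

*The rewrite.* Let $\rho$ consist of a transcendence basis of $B_i/B_i^-$ for each $0\le i\le I$. It has $\delta_I=r$ elements, each locally computed from $x$ by an elementary program. An element algebraic over a field is a simple root of its minimal polynomial, so on a suitable open set it is given by a root node. By induction on $i$, every element of $B_I$ is locally computed from $\rho$ by an elementary program.

Finally, adjoin $y$ to the tower, take algebraic closures in $\mathcal M$, and extend the tower until it contains $\psi$. By (13), the intersection of $B$ with its $I$-th field is algebraic over $B_I(y)$, and each later $B_i$ is algebraic over $B_i^-$. The same induction computes $\psi$ from $\rho$ and $y$. Only finitely many nodes are involved, so they are all valid on some nonempty open set. Taking $g(x)=f(x,y_*)$ gives (3) with $k=r$. □
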